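# Near-Tight Bounds for Deliberative Coalition Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of deliberative coalition formation of Elkind et al. (2024), agents in a metric space gather around proposals that they prefer to the status quo. In a *$k$-compromise*, members of at most $k$ coalitions form a larger coalition, and deliberation succeeds if it assembles all approvers of a most approved proposal. We determine two worst-case parameters of this process up to polynomial factors.

1. In the $d$-dimensional hypercube, with an unrestricted number of agents, the smallest $k$ that guarantees success lies between $\Omega(\varphi^d/d)$ and $O(\varphi^d)$, where $\varphi=(1+\sqrt5)/2$. The previous lower bound, due to Elkind, Ghosh, and Goldberg (2022), was about $1.073^d$, and the previous upper bound was about $2^{d-1}$.
2. The longest possible sequence of $2$-compromises among $n$ agents has length $\exp(\pi\sqrt{n/3}\pm O(\log n))$. The previous bounds were $\Omega(2^{\sqrt n/2})$ and $2^n$. Our lower bound holds already in the Euclidean plane, which answers a question of Elkind, Ghosh, and Goldberg.

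## 1 Introduction

Consider an association whose members want to revise its bylaws. There are $d$ possible amendments, and every member has a view on each of them. Factions form around packages of amendments, and from time to time several factions negotiate a new package that attracts more of their members than any one of them had. If only a few factions can meet at once, these talks may stall even though a more popular package exists. If the deals are struck in an unfortunate order, the talks may also last a very long time.

Elkind, Grossi, Shapiro, and Talmon (2024), henceforth Elkind et al., model such situations by placing agents and proposals in a metric space. An agent approves the proposals that are closer to her than the status quo, and she is willing to move to any larger coalition whose proposal she approves. They show that deals between two coalitions always lead to success in Euclidean spaces, but not in hypercubes. Elkind, Ghosh, and Goldberg (2022) show that in hypercubes a deal may have to involve exponentially many coalitions, and that in both kinds of spaces convergence may take superpolynomially many steps. For both questions, their lower bounds are far from the known upper bounds.

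### 1.1 Our Contribution

We narrow both gaps to polynomial factors. As in the work of Elkind, Ghosh, and Goldberg (2022), every point of the underlying space is a feasible proposal.

- **How many coalitions must be allowed to negotiate at once in the $d$-hypercube?** Let $\ell^*(d)$ be the smallest number that guarantees success for every population of agents. We prove that, for all $d\ge3$,
$$\frac{2F_{d-2}}{d-1}+1\ \le\ \ell^*(d)\ \le\ F_{d+2}-1,$$
where $F_i$ is the $i$-th Fibonacci number (Theorem 3). Both bounds improve exponentially on the earlier ones, and they differ by a factor of less than $4d$. Our examples have doubly exponentially many agents, and we show that this is unavoidable.

- **How long can a deliberation last if transitions occur in an arbitrary order?** We prove that $n$ agents can perform at most $\exp(\pi\sqrt{n/3}+O(\log n))$ consecutive $2$-compromises in any deliberation space (Theorem 9). We match this bound up to a polynomial factor in the $2n$-dimensional hypercube and in the Euclidean plane (Theorems 11 and 12). The earlier lower bound required the dimension to grow with $n$, and the case of fixed dimension was left open.

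### 1.2 Related Work

The closest work is that of Elkind, Ghosh, and Goldberg (2022), from which we borrow several ideas. In Section 3 these are the use of coalitions of geometrically decreasing sizes and of a special coordinate that attracts agents from all of them. In Section 4 we use their potential function and a refinement of their rule for choosing transitions.

Our main theorem also draws on extremal set theory. The upper bound applies the skew version (Frankl 1982; Kalai 1984) of the set-pair inequality of Bollobás (1965). The lower bound uses families of pairs of disjoint sets in which neither set of a pair is contained in the union of another pair. Körner and Simonyi (1992) showed that the growth rate of such families is the golden ratio; see also Gargano, Körner, and Vaccaro (1994). Lemma 6 is an explicit form of their lower bound, with a checksum in the style of Varshamov and Tenengolts (1965), and we claim no novelty for it. The new step is to turn such families into deadlocked coalition structures.

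Other work considers generating compromise proposals automatically (Briman, Shapiro, and Talmon 2025), sequential deliberation in small groups (Fain et al. 2017), and majority support for proposals on binary issues (Fritsch and Wattenhofer 2022).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. The Fibonacci numbers are given by $F_1=F_2=1$ and $F_{i+2}=F_{i+1}+F_i$. They satisfy $F_i=\Theta(\varphi^i)$ and
$$\sum_{t=0}^{\lfloor p/2\rfloor}\binom{p-t}{t}=F_{p+1}\qquad(p\ge0).\tag{1}$$

A *deliberation space* consists of a set of proposals, a status quo $r$, agents $v_1,\dots,v_n$, and a metric $\rho$. Several agents may share a location. Agent $v$ *approves* a proposal $x\ne r$ if $\rho(v,x)<\rho(v,r)$, and every agent is assumed to approve some proposal. We consider two families of spaces.

- **$d$-Hypercube.** Agents and proposals are subsets of $[d]$, the status quo is $\varnothing$, and $\rho(V,X)=|V\triangle X|$. Thus agents are non-empty sets, and $V$ approves $X$ if and only if
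$$2|V\cap X|>|X|.\tag{2}$$
- **$d$-Euclidean.** Agents and proposals are points of $\mathbb R^d$, the status quo is the origin, and $\rho$ is the Euclidean distance. Thus $v$ approves $x$ if and only if $2\langle v,x\rangle>\|x\|^2$.

A *coalition* is a non-empty set of agents together with a proposal that all of them approve. A *coalition structure* $\mathbf D$ is a partition of the agents into coalitions.

**Definition 2.1 ($k$-Compromise Transitions).** Take at most $k$ coalitions of $\mathbf D$ and a proposal $x$. Let $C$ be the set of all members of these coalitions who approve $x$. If $C$ is strictly larger than each of the chosen coalitions, then its members may leave them and form the coalition $(C,x)$. All other agents stay where they are, and empty coalitions are discarded. This is a *$k$-compromise*.

A structure is *$k$-terminal* if it admits no $k$-compromise. A *$k$-deliberation* is a sequence of $k$-compromises that ends in a $k$-terminal structure. The *score* of a proposal is the number of agents who approve it. A structure is *successful* if one of its coalitions supports a proposal of maximum score and contains all its approvers. Equivalently, no score exceeds the size of the largest coalition. A deliberation is successful if its last structure is.

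**Lemma 1.** *A $k$-terminal structure with at most $k$ coalitions is successful.*

*Proof.* If the score of some proposal exceeded the size of the largest coalition, all coalitions together could perform a $k$-compromise at that proposal. ∎

## 3 Size of Compromises

Let $\ell^*(d)$ be the smallest $k\ge2$ such that every $k$-deliberation in every $d$-hypercube deliberation space is successful. The following bounds were known.

**Theorem 2** (Elkind et al. 2024; Elkind, Ghosh, and Goldberg 2022). *We have $\ell^*(d)\le2^{d-1}+(d+1)/2$. If $d-1$ is a sufficiently large odd multiple of $27$, then $\ell^*(d)\ge\binom{(d-1)/9}{(d-1)/27}-1$.*

The lower bound in Theorem 2 is $O(1.074^d)$. Our main result identifies the correct base of the exponential.

**Theorem 3.** *For every $d\ge3$,*
$$\frac{2F_{d-2}}{d-1}+1\ \le\ \ell^*(d)\ \le\ F_{d+2}-1.$$
*In particular, $\lim_{d\to\infty}\ell^*(d)^{1/d}=(1+\sqrt5)/2$. The lower bound holds even if deliberation must start from singleton coalitions.*

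Since $F_{d+2}=3F_{d-1}+2F_{d-2}\le8F_{d-2}$, the ratio of the two bounds is less than $4d$.

### 3.1 Upper Bound

We show that a terminal structure cannot have many coalitions, using the following inequality.

**Theorem 4** (Frankl 1982; Kalai 1984). *Let $A_1,\dots,A_m$ be sets of size $a$, and let $B_1,\dots,B_m$ be sets of size $b$. If $A_j\cap B_j=\varnothing$ for all $j$, and $A_i\cap B_j\ne\varnothing$ for all $i<j$, then $m\le\binom{a+b}{b}$.*

**Lemma 5.** *A $2$-terminal structure in a $d$-hypercube deliberation space has at most $F_{d+2}-1$ coalitions.*

*Proof.* Let the coalitions be $C_1,\dots,C_m$, with $|C_1|\ge\dots\ge|C_m|$. By (2), deleting an element from a proposal of even size loses no approvers. Hence for each $j$ we can choose a proposal $X_j$ of odd size that all members of $C_j$ approve. If $i<j$, then no member of $C_j$ approves $X_i$, as otherwise $C_i$ and $C_j$ could compromise at $X_i$.

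Fix $t$, and consider the indices $j$ with $|X_j|=2t+1$. For each of them, pick an agent $V_j\in C_j$ and a set $B_j\subseteq V_j\cap X_j$ of size $t+1$. Put $A_j=[d]\setminus X_j$. Then $|A_j|=d-2t-1$ and $A_j\cap B_j=\varnothing$.

If $i<j$ are two such indices, then $B_j\not\subseteq X_i$, because $V_j$ does not approve $X_i$. Thus $A_i\cap B_j\ne\varnothing$. By Theorem 4, there are at most $\binom{d-t}{t+1}$ such indices. Summing over $t$, substituting $s=t+1$, and using (1), we obtain
$$m\le\sum_{s=1}^{\lfloor(d+1)/2\rfloor}\binom{d+1-s}{s}=F_{d+2}-1.\qquad∎$$

For $k\ge2$, every $k$-terminal structure is $2$-terminal. Hence Lemmas 1 and 5 give the upper bound in Theorem 3.

### 3.2 Lower Bound

We construct proposals $X_1,\dots,X_m\subseteq[d-2]$ and non-empty families $\mathcal T_1,\dots,\mathcal T_m$ of agent locations, which we call *types*. All types are subsets of $[d-2]$, and we need two properties.

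- **(P1)** Among all proposals in the $d$-hypercube, $X_j$ is the unique one approved by every type in $\mathcal T_j$.
- **(P2)** If $i<j$, then no type in $\mathcal T_j$ approves $X_i$.

By (P1), a coalition that contains many agents of each type in $\mathcal T_j$ cannot change its proposal without heavy losses. By (P2), it cannot recruit from later coalitions while keeping its proposal. We then use the last two coordinates to create a better proposal that can only be reached if every coalition takes part.

Let $p=d-3$ and $e=d-2$. Call a set $S$ *sparse* if the pairs $\{s,s+1\}$, $s\in S$, are disjoint subsets of $[p]$. For a sparse set $S$, define
$$S^+=\{s+1:s\in S\},\qquad X(S)=S\cup S^+\cup\{e\}.$$
For $0\le t\le p/2$ there are $\binom{p-t}{t}$ sparse sets of size $t$. Classify them by the sum of their elements modulo $t+1$, and let $\mathcal S_t$ be a largest class. Then
$$|\mathcal S_t|\ge\frac1{t+1}\binom{p-t}{t}.\tag{3}$$

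**Lemma 6.** *If $S,U\in\mathcal S_t$ are distinct, then neither $S$ nor $S^+$ is contained in $X(U)$.*

*Proof.* Suppose that $S\subseteq X(U)$. Since $e\notin S$, the $t$ elements of $S$ are covered by the $t$ pairs $\{u,u+1\}$, $u\in U$. No two elements of $S$ are consecutive, so each pair contains exactly one of them. Thus $S$ is obtained from $U$ by increasing $c$ of its elements by one, for some $0\le c\le t$. The sums of $S$ and $U$ agree modulo $t+1$, so $c=0$ and $S=U$, a contradiction.

If $S^+\subseteq X(U)$, then in the same way each pair $\{u,u+1\}$ contains exactly one element of $S^+$. Now $S$ is obtained from $U$ by decreasing $c\le t$ of its elements by one, and again $c=0$. ∎

For a sparse set $S$ of size $t$, define
$$\mathcal T(S)=\bigl\{S\cup\{i\}:i\in S^+\cup\{e\}\bigr\}\ \cup\ \bigl\{S^+\cup\{i\}:i\in S\cup\{e\}\bigr\}.$$
Each of these types consists of $t+1$ of the $2t+1$ elements of $X(S)$, and so approves $X(S)$. The next lemma shows that these few types rule out every other proposal.

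**Lemma 7.** *If $Y\subseteq[d]$ is approved by every type in $\mathcal T(S)$, then $Y=X(S)$.*

*Proof.* Let $a=|Y\cap S|$ and $b=|Y\cap S^+|$. If $Y$ misses some $i\in S^+\cup\{e\}$, then approval by $S\cup\{i\}$ gives $2a>|Y|$. If $Y$ misses some $i\in S\cup\{e\}$, then approval by $S^+\cup\{i\}$ gives $2b>|Y|$. These inequalities cannot both hold, since $a+b\le|Y|$.

The definition of $\mathcal T(S)$ is symmetric in $S$ and $S^+$, so we may assume that $S^+\cup\{e\}\subseteq Y$. Approval by $S\cup\{e\}$ now gives
$$2(a+1)>|Y|\ge a+t+1.$$
Hence $a=t$ and $|Y|=2t+1$, so $Y=X(S)$. ∎

*Proof of the lower bound in Theorem 3.* List the members of $\bigcup_t\mathcal S_t$ as $S_1,\dots,S_m$, in non-increasing order of size. Since $t+1\le(d-1)/2$ whenever $t\le p/2$, equations (1) and (3) give
$$m\ge\frac{2F_{d-2}}{d-1}.$$
It suffices to prove that $\ell^*(d)\ge m+1$. This is trivial for $m=1$, so assume that $m\ge2$.

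Set $X_j=X(S_j)$ and $\mathcal T_j=\mathcal T(S_j)$. Property (P1) follows from Lemma 7. To verify (P2), let $i<j$, $t=|S_i|$, and $V\in\mathcal T_j$. We must show that $|V\cap X_i|\le t$. If $|S_j|<t$, this holds because $|V|\le t$. If $|S_j|=t$, then $|V|=t+1$ and $V$ contains $S_j$ or $S_j^+$, so $V\not\subseteq X_i$ by Lemma 6.

**Construction.** We define coalitions $C_m,\dots,C_1,C_0$ in this order, writing $N_j=\sum_{i>j}|C_i|$.

- For $j\ge1$, coalition $C_j$ supports $X_j$. It contains $N_j+1$ agents of each type in $\mathcal T_j$. It also contains one *envoy*, located at $V\cup\{d\}$ for some $V\in\mathcal T_j$.
- Coalition $C_0$ supports $\{d-1\}$. It contains $N_0$ agents at $\{d-1,d\}$ and $m-1$ agents at $\{d-1\}$.

An envoy at $V\cup\{d\}$ approves the same proposals among $X_1,\dots,X_m$ as $V$ does. Hence we obtain a valid coalition structure $\mathbf D$. Its sizes satisfy $|C_0|\ge|C_1|\ge\dots\ge|C_m|$ and $|C_0|=N_0+m-1$.

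**The structure is not successful.** The proposal $\{d\}$ is approved by $N_0$ members of $C_0$ and by all $m$ envoys. Its score is therefore $N_0+m>|C_0|$.

**The structure is $m$-terminal.** Consider a proposal $Y$ and at most $m$ coalitions, and let $j$ be the smallest of their indices. We show that at most $|C_j|$ of their members approve $Y$.

*Case 1: $j\ge1$.* If $Y=X_j$, then by (P2) no member of a later coalition approves $Y$. If $Y\ne X_j$, then by (P1) at least $N_j+1$ members of $C_j$ reject $Y$, whereas all later coalitions together have only $N_j$ members.

*Case 2: $j=0$.* If $Y=\{d-1\}$, then nobody outside $C_0$ approves $Y$. So let $Y\ne\{d-1\}$. By (2), the agents at $\{d-1\}$ reject $Y$. If the agents at $\{d-1,d\}$ also reject it, then $Y$ has at most $N_0\le|C_0|$ approvers.

Otherwise, (2) implies that either $Y=\{d\}$, or $\{d-1,d\}\subseteq Y$ and $|Y|\le3$. In both situations more than half of $Y$ lies outside $[d-2]$, so outside $C_0$ only envoys can approve $Y$. At most $m-1$ coalitions other than $C_0$ take part. Hence at most $N_0+m-1=|C_0|$ participating agents approve $Y$.

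**The structure is reachable.** Starting from singletons, we can assemble each $C_j$ by adding its members one at a time, using $2$-compromises at the proposal of $C_j$. Thus for every $k$ with $2\le k\le m$, some $k$-deliberation starts from singletons and ends in the unsuccessful structure $\mathbf D$. This proves that $\ell^*(d)\ge m+1$. ∎

### 3.3 Number of Agents

The population in our construction is doubly exponential in $d$. The next result shows that this is true of every construction that requires exponentially large compromises.

**Proposition 8.** *In a $d$-hypercube deliberation space with $n$ agents, every $k$-deliberation with $k\ge2d(1+\log_2n)$ is successful.*

*Proof.* Let $w_1\ge\dots\ge w_m$ be the coalition sizes in a $k$-terminal structure. Consider $2d$ consecutive coalitions, with indices $j,\dots,j+2d-1$. Every agent approves one of the $d$ one-element proposals, so some such proposal is approved by at least $2w_{j+2d-1}$ members of these coalitions. Since $k\ge2d$, it follows that $w_j\ge2w_{j+2d-1}$.

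As $w_1\le n$ and $w_m\ge1$, we get $\lfloor(m-1)/(2d-1)\rfloor\le\log_2n$. Hence $m\le(2d-1)(1+\log_2n)\le k$, and Lemma 1 applies. ∎

## 4 Number of Transitions

Elkind, Ghosh, and Goldberg (2022) prove that a $2$-deliberation has at most $2^n$ transitions, and that it may have $\Omega(2^{\sqrt n/2})$ transitions when the dimension is linear in $n$. We show that the worst case is governed by the number $q(n)$ of partitions of $n$ into distinct parts. The function $q$ is non-decreasing, and it satisfies (Hardy and Ramanujan 1918)
$$q(n)=\Theta\bigl(n^{-3/4}\exp(\pi\sqrt{n/3})\bigr).\tag{4}$$

For the upper bound, we count the values that their potential function can take.

**Theorem 9.** *In any deliberation space with $n$ agents, a sequence of $2$-compromises has length at most $n^2q(n)=\exp(\pi\sqrt{n/3}+O(\log n))$.*

*Proof.* Let $\Phi(\mathbf D)=\sum_{C\in\mathbf D}(2^{|C|}-1)$. If coalitions of sizes $a\le b$ create a coalition of size $c>b$, then $\Phi$ increases by at least $(2^c-1)-(2^a-1)-(2^b-1)\ge1$. Thus no value of $\Phi$ occurs twice.

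To obtain the binary expansion of $\sum_C2^{|C|}$, start with the multiset of coalition sizes and repeatedly replace two copies of a number $a$ by one copy of $a+1$. This never increases the total of the multiset. The exponents in the binary expansion are therefore distinct positive integers whose sum is at most $n$.

It follows that $\sum_C2^{|C|}$ takes at most $\sum_{i=1}^nq(i)\le nq(n)$ values. The number of coalitions takes at most $n$ values, so $\Phi$ takes at most $n^2q(n)$ values. ∎

The earlier lower bound assumes that every set of agents is the set of approvers of some proposal. We need much less. A deliberation space has the *interval property* if for all $1\le s\le t\le n$ some proposal is approved by $v_s,\dots,v_t$ and by nobody else.

**Lemma 10.** *Every deliberation space with $n$ agents and the interval property admits a $2$-deliberation that starts from singletons and has at least $\exp(\pi\sqrt{n/3}-O(\log n))$ transitions, as $n\to\infty$.*

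The proof is in the appendix. It runs the coalition sizes like a binary counter, in which two coalitions of size $b$ produce a carry of size $b+1$. The interval property lets us keep the two leftover coalitions at size at most $b/2$, so that they disturb only the low-order digits. We then show that the counter passes through $q(n)/n^{O(1)}$ different states.

### 4.1 Hypercube Deliberation Spaces

For hypercubes, we apply Lemma 10 to the space used by Elkind, Ghosh, and Goldberg (2022).

**Theorem 11.** *For all large $n$, there is a $2n$-hypercube deliberation space with $n$ agents in which some $2$-deliberation has at least $\exp(\pi\sqrt{n/3}-O(\log n))$ transitions.*

*Proof.* Place agent $i$ at $[n]\setminus\{i\}$. For $n\ge3$, all agents approve $[n]$. For a non-empty set $I\subsetneq[n]$, let $u=n-|I|$. Consider the proposal that consists of $[n]\setminus I$ and $u-1$ elements of $[2n]\setminus[n]$. It has $2u-1$ elements, of which agents in $I$ contain $u$ and the other agents contain $u-1$. By (2), its set of approvers is $I$, so Lemma 10 applies. ∎

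### 4.2 Euclidean Deliberation Spaces

In Euclidean spaces, two dimensions suffice for the interval property.

**Theorem 12.** *For all large $n$, the $2$-Euclidean deliberation space with agents $v_i=(i,i^2)$, $i\in[n]$, admits a $2$-deliberation with at least $\exp(\pi\sqrt{n/3}-O(\log n))$ transitions.*

*Proof.* Given $1\le s\le t\le n$, let $\alpha=s-\frac12$, $\beta=t+\frac12$, and $u=(\alpha+\beta,-1)$. Since $\alpha\beta>0$, an agent $v$ approves the proposal $x=2\alpha\beta\,u/\|u\|^2$ if and only if $\langle v,u\rangle>\alpha\beta$. For $v=v_i$ this condition reads $(i-\alpha)(\beta-i)>0$, which means that $s\le i\le t$. Hence Lemma 10 applies. ∎

## 5 Conclusions and Future Work

We have shown that the compromise size needed to guarantee success in the $d$-hypercube has exponential growth rate equal to the golden ratio. We have also shown that the worst-case length of a $2$-deliberation is $q(n)$ up to a polynomial factor, even in the plane.

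Our bounds on $\ell^*(d)$ still differ by a factor of order $d$, which comes from the checksum in (3). We do not know whether either bound has the right order. Proposition 8 suggests studying the required compromise size as a joint function of $d$ and $n$. It would also be interesting to determine the worst-case length of a deliberation on the real line, and for $k$-compromises with $k>2$.

## A Omitted Proofs

*Proof of Lemma 10.* We describe a deliberation, identify a family of size patterns that it must visit, and count these patterns.

**Step 1: halving compromises.** We claim that any two coalitions $A$ and $B$, of sizes $a\le b$, admit a $2$-compromise that creates a coalition of size $b+1$ and leaves at most $b/2$ agents in each of $A$ and $B$.

List the members of $A\cup B$ in the order of their indices. Let $W_1,\dots,W_a$ be the windows of $b+1$ consecutive members of this list. By the interval property, each window is the set of approvers of some proposal within $A\cup B$, and so defines a $2$-compromise. Each window omits $a-1$ members of $A\cup B$.

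Call a window *$A$-heavy* if it omits more than $b/2$ members of $A$, and define *$B$-heavy* windows analogously. No window is both, since $a-1<b$. Suppose for contradiction that every window is one or the other.

The sets omitted by $W_1$ and $W_a$ are disjoint, and $|A|,|B|\le b$. Hence these two windows are neither both $A$-heavy nor both $B$-heavy. It follows that there are two consecutive windows of which one is $A$-heavy and the other is $B$-heavy. The union of the sets they omit then has more than $b$ members. But this union has exactly $a\le b$ members, a contradiction. This proves the claim.

**Step 2: the deliberation.** Start from singletons. While there are at least two coalitions, apply a compromise from Step 1 to the following pair:

- if some size occurs more than once, two coalitions of the largest such size;
- otherwise, the two smallest coalitions.

By Theorem 9 this process stops. It ends with a single coalition, so it is a $2$-deliberation.

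Call a non-empty sequence of positive integers $\lambda_1>\dots>\lambda_s$ *admissible* if
$$\sum_{i=1}^s\lambda_i\le n,\qquad\lambda_1>1+\log_2n,\qquad\lambda_{i+1}>\frac{\lambda_i}{2}+\log_2n\quad(1\le i<s).$$

**Step 3: every admissible sequence is visited.** We prove by induction on $s$ that at some moment there are $s$ coalitions of sizes $\lambda_1,\dots,\lambda_s$, and every other coalition has size at most $\lambda_s/2$.

Write $\lambda=\lambda_s$. If $s=1$, consider the initial structure, and let the *head* be empty. If $s>1$, consider the moment given by the induction hypothesis for $\lambda_1,\dots,\lambda_{s-1}$, and let the head consist of the coalitions of these sizes. The coalitions outside the head form the *tail*.

The tail contains at least $\lambda$ agents. Moreover, at this moment
$$\sum_{C\text{ in the tail}}2^{|C|}<2^\lambda,\tag{5}$$
because the sum equals $2n$ if $s=1$, and is at most $n2^{\lambda_{s-1}/2}$ if $s>1$.

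As long as all tail coalitions have size less than $\lambda$, there are at least two of them. The head sizes are distinct and exceed $\lambda$, so the rule in Step 2 selects two tail coalitions. Each transition raises the largest tail size by at most one. Hence there is a first moment $\tau$ at which the tail contains a coalition of size $\lambda$, and the head is untouched until then.

Let $g=\lfloor\lambda/2\rfloor$, and define
$$\Psi=\sum_{C\text{ in the tail},\ |C|>g}2^{|C|}.$$
We show that $\Psi\le2^\lambda$ up to and including the moment $\tau$. At the start this follows from (5). Consider a transition between tail coalitions of sizes $a\le b\le\lambda-1$. Its leftover coalitions have size at most $b/2\le g$, so they do not contribute to $\Psi$.

*Case 1: $a=b>g$.* Two terms $2^b$ are replaced by one term $2^{b+1}$, so $\Psi$ does not change.

*Case 2: $a<b$ or $b\le g$.* By the selection rule, no size greater than $g$ is repeated before the transition. Let $c=\max\{b,g\}\le\lambda-1$. Every non-participating coalition counted in $\Psi$ has size greater than $c$. This is immediate if $b\le g$. If $b>g$, then $a<b$, so all sizes are distinct and the participants are the two smallest coalitions. The new coalition contributes at most $2^{c+1}$, so after the transition
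$$\Psi\le2^{c+1}+\sum_{i=c+1}^{\lambda-1}2^i=2^\lambda.$$

At the moment $\tau$, the coalition of size $\lambda$ alone contributes $2^\lambda$ to $\Psi$. All other tail coalitions therefore have size at most $g$, which completes the induction.

**Step 4: counting admissible sequences.** Let $n$ be large, and set
$$h=\lceil\log_2n\rceil,\qquad L=\lceil2\sqrt n\ln n\rceil,\qquad n'=n-4L.$$
At most $n\,q(n'-L)$ partitions of $n'$ into distinct parts have a part greater than $L$. We have $\sqrt{n'}-\sqrt{n'-L}\ge L/(2\sqrt n)\ge\ln n$, so (4) gives
$$\frac{n\,q(n'-L)}{q(n')}=O\bigl(n^{1-\pi/\sqrt3}\bigr)=o(1).$$
Thus at least $q(n')/2$ sets $\Lambda\subseteq[L]$ have sum $n'$.

Let $R$ be the set of integers in $[8h,L]$ of the form $2^i$ or $3\cdot2^i$. Then $R$ is non-empty, $|R|\le2h$, and the sum of $R$ is at most $4L$. Map each set $\Lambda$ above to
$$\Lambda'=(\Lambda\cap[8h,L])\cup R.$$

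We check that $\Lambda'$, listed in decreasing order, is admissible. Its sum is at most $n$, and all its elements are at least $8h>1+\log_2n$. Let $x>y$ be consecutive elements of $\Lambda'$. The interval $(y,3y/2]$ contains an integer of the form $2^i$ or $3\cdot2^i$. If $x>3y/2$, this integer would be an element of $R$ strictly between $y$ and $x$, which is impossible. Hence
$$y\ge\frac{2x}{3}=\frac x2+\frac x6>\frac x2+\log_2n.$$

The set $\Lambda$ is determined by $\Lambda'$ and $\Lambda\cap([8h]\cup R)$, so the map is at most $2^{10h}$-to-one. There are therefore at least $q(n')/2^{10h+1}$ admissible sequences.

By Step 3, each admissible sequence is an initial segment of the sorted list of coalition sizes of some visited structure. Each structure has at most $n$ such segments, so the deliberation visits at least
$$\frac{q(n')}{n\,2^{10h+1}}$$
structures. Finally, $2^h\le2n$ and $\sqrt{n'}\ge\sqrt n-4L/\sqrt n=\sqrt n-O(\log n)$. By (4), the number of transitions is at least $\exp(\pi\sqrt{n/3}-O(\log n))$. ∎
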